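\documentclass[letterpaper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{bbm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Lip}{Lip}
\def\Fin{\hfill$\Box$}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\pt}{\partial_t}
\newcommand{\pnu}{\partial_\nu}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\oy}{\overline{y}}

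\title{\bf Null controllability of semilinear parabolic PDEs \\ using convex duality and Lagrangian methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the null controllability of semilinear parabolic equations with a distributed control, in dimension $d\leq 6$. The nonlinearity $f$ vanishes at zero and its derivative has bounded variation on $\R$. We prove that an extremal problem of the Fursikov--Imanuvilov kind, with a cost of linear growth, is equivalent to a convex problem. No smallness of $f$ or of the initial state is required. The problem has a unique solution and no duality gap. Its truncated versions possess saddle-points, and an Augmented Lagrangian algorithm that solves only linear PDEs converges to their global minimizers from any initial guess. The main tool is a Carleman inequality in the supremum norm, with the same weight on both sides and a small constant. For the Laplacian, bounded data and short control intervals, the duality results extend to some weakly superlinear equations. We also prove a converse for globally Lipschitz $f\in C^2$ and a control region that is not dense. Within a class of costs that contains ours and the usual quadratic one, the absence of a gap for all bounded data forces $f''\in L^1(\R)$. With the quadratic cost, it forces $f$ to be linear.
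\end{abstract}

\tableofcontents

\section{Introduction}\label{Sec:intro}

Let $\Omega\subset\R^d$ be a bounded connected open set with $C^2$ boundary, let $\omega\subset\Omega$ be open and non-empty, and fix $T>0$. We write $Q:=\Omega\times(0,T)$, $\Sigma:=\partial\Omega\times(0,T)$ and $Q_\omega:=\omega\times(0,T)$. Given $a\in W^{1,\infty}(Q)$ with $a\geq a_0>0$ and $b\in L^\infty(Q)$, we put
\[
Ly:=\pt y-\Div(a\nabla y)+by,\qquad L_0^*p:=-\pt p-\Div(a\nabla p),\qquad L^*p:=L_0^*p+bp .
\]

Our state system is
\begin{equation}\label{state}
\begin{cases}
Ly+f(y)=v\one_\omega&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot\,,0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
with $y_0\in L^2(\Omega)$ and $v\in L^2(Q_\omega)$. The function $f:\R\to\R$ satisfies $f(0)=0$ and, except in Section~\ref{Sec:superlinear}, it is globally Lipschitz. Then \eqref{state} has exactly one solution in $C^0([0,T];L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$. We call $v$ a {\it null control} if this solution satisfies
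\begin{equation}\label{null}
y(\cdot\,,T)=0\quad\text{in }\Omega .
\end{equation}

When $f$ is linear, null controls are found by convex minimization, and they can be computed from a dual problem. For nonlinear $f$, the constraint \eqref{state} is no longer convex. Our purpose is to determine when duality nevertheless survives for initial data of any size.

The scalar product and norm of $L^2(\Omega)$ will be written $(\cdot\,,\cdot)$ and $\|\cdot\|$, and those of $L^2(Q)$ will be written $(\cdot\,,\cdot)_Q$ and $\|\cdot\|_Q$. We omit $dx\,dt$ in the integrals. The positive constants $C$ and $c$ may change from line to line.

\subsection{Literature}

For linear equations, the computation of controls by duality goes back to Carthel, Glowinski and Lions~\cite{CGL}. Fursikov and Imanuvilov~\cite{FI} obtained null controls by minimizing
\begin{equation}\label{quadratic}
\frac12\iint_Q\varrho^2|y|^2+\frac12\iint_{Q_\omega}\varrho_0^2|v|^2
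\end{equation}
under the state equation, with Carleman weights $\varrho$ and $\varrho_0$ that blow up at $t=T$. Fern\'andez-Cara and M\"unch~\cite{FCM13,FCM14} based primal and dual numerical methods on this formulation.

Our starting point is the paper~\cite{FMS} by Fern\'andez-Cara, Morales and Souza. They replace $\varrho$ by $\min(R,\varrho)$ and prove convergence as $R\to+\infty$. They show that the Lagrangian and the Augmented Lagrangian of the truncated problem have a saddle-point, which they compute with Uzawa's algorithms in two and three dimensions. Their analysis is linear, and they leave open the usefulness of these methods for semilinear and other nonlinear equations.

The null controllability of \eqref{state} is known for globally Lipschitz $f$, see \cite{FI,IY}, and for $f$ growing more slowly than $|y|\log^{3/2}|y|$, see \cite{Barbu,FCZ}. The recent preprints \cite{Beyond,Critical} go beyond this exponent. The classical proofs combine a linear result with a fixed-point theorem. Fixed-point, Newton and least-squares algorithms were tested in~\cite{FCM12}; see \cite{FCLTM} for a quasi-linear system with small data. Globally convergent algorithms are due to Lemoine, Mar\'{\i}n-Gayte and M\"unch~\cite{LMM} and to Ervedoza, Lemoine and M\"unch~\cite{ELM}. Each of their steps is a linear null controllability problem. The limit is a null control, but it is not shown to minimize a cost under the nonlinear constraint. To our knowledge, no duality theorem was available for semilinear null controllability with large data.

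In general, semilinear optimal control problems can have several global minimizers; see Pighin~\cite{Pighin} for elliptic equations. Ahmad Ali, Deckelnick and Hinze~\cite{ADH} observed, also in the elliptic case, that a stationary point is globally optimal if its adjoint state is small enough. We use the same principle, but we obtain the smallness a priori and for all data. Brenier~\cite{Brenier} introduced concave dual problems for nonlinear evolution equations without control, and Vorotnikov~\cite{Vorotnikov} used weights in time to make such problems exact on long intervals. Finally, Carleman weights are used in Klibanov's method~\cite{Klibanov} to make least-squares functionals for overdetermined problems convex on bounded sets.

\subsection{Main results and plan of the paper}

Assume that $d\leq6$ and that $f'$ has bounded variation on $\R$. Then there are globally Lipschitz functions $j\geq0$ such that $j+f$ and $j-f$ are both convex. With such a $j$ and suitable weights $\rho$ and $\rho_0$, independent of $y_0$, we replace \eqref{quadratic} by
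\[
J(y,v)=\iint_Q\rho\,j(y)+\Big(1+\iint_{Q_\omega}\rho_0^2|v|^2\Big)^{1/2}-1 .
\]
The penalized functional
\[
J(y,v)+\iint_Q\rho\,\big|Ly+f(y)-v\one_\omega\big|
\]
is convex for any positive weights. We prove that, for our Carleman weights, the penalty is exact: under the initial and boundary conditions, the minimizer solves the nonlinear equation. The main conclusions are the following.

\begin{itemize}
\item For every $y_0\in L^2(\Omega)$, the minimization of $J$ subject to \eqref{state} has exactly one solution and no duality gap. The optimal control is a null control (Theorem~\ref{thm:limit}).

\item The Lagrangians of the truncated problems have saddle-points (Theorem~\ref{thm:saddle}). If $f$ and $j$ are $C^1$, the global minimizer of a truncated problem is its only stationary point (Proposition~\ref{prop:stationary}).

\item This minimizer is the limit of an Augmented Lagrangian iteration, from any initial guess. Each step requires one forward and one backward linear parabolic solve, with fixed coefficients (Theorem~\ref{thm:alg}).

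\item For globally Lipschitz $f\in C^2$ and non-dense $\omega$, the assumption on $f'$ is necessary within the class of costs defined in Section~\ref{Sec:converse}. In that setting, \eqref{quadratic} has a duality gap for some bounded $y_0$ whenever $f$ is not linear (Corollary~\ref{cor:iff}).
\end{itemize}

The reason for the exactness is simple. A cost of linear growth bounds $L^*p$ pointwise, where $p$ is the adjoint state, whatever the size of $y_0$. Convexity of the Lagrangian requires a small pointwise bound for $p$ itself. To pass from the first bound to the second we need a Carleman inequality in $L^\infty$, which we prove in Section~\ref{Sec:Carleman}. The extremal problems are studied in Section~\ref{Sec:Lagrange} and the algorithm in Section~\ref{Sec:algorithm}. Section~\ref{Sec:superlinear} treats weakly superlinear equations, for $a\equiv1$, bounded data and small $T$. The converse results are in Section~\ref{Sec:converse}, and Section~\ref{Sec:comments} lists some open questions.

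\section{A pointwise Carleman inequality and the truncation of the weights}\label{Sec:Carleman}

Let $W:=L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega))$, and fix a non-empty open set $\omega_0$ with $\overline{\omega_0}\subset\omega$. We will use the classical inequality in the following form.

\begin{proposition}\label{prop:FI}
There exist constants $s_0,C_0>0$ and a positive function $\beta\in C^2(\overline\Omega)$, with $\nabla\beta\neq0$ in $\overline\Omega\setminus\omega_0$ and $\pnu\beta>0$ on $\partial\Omega$, such that the following holds. If $s\geq s_0(T+T^2)$ and
\[
\kappa(t):=\frac{s}{t(T-t)},\qquad \sigma(x,t):=e^{\kappa(t)\beta(x)},
\]
then every $z\in W$ satisfies
\begin{equation}\label{FI}
\iint_Q\sigma^{-2}\big(\kappa|\nabla z|^2+\kappa^3|z|^2\big)\leq C_0\Big(\iint_Q\sigma^{-2}|L_0^*z|^2+\iint_{Q_\omega}\sigma^{-2}\kappa^3|z|^2\Big).
\end{equation}
If $a\equiv1$, then $\beta$, $s_0$ and $C_0$ can be chosen independently of $T$.
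\end{proposition}

This result is due to Fursikov and Imanuvilov~\cite{FI}. See \cite{IY} for Lipschitz coefficients and \cite{FCG} for the dependence on $T$.

\subsection{The inequality in the supremum norm}

\begin{theorem}\label{thm:Carleman}
Let $d\geq1$. There exist $s_1,C_1>0$ such that, if $s\geq s_1(T+T^2)$, every $p\in W$ with $\sigma^{-1}L_0^*p\in L^\infty(Q)$ satisfies
\begin{equation}\label{pointwise}
\sigma^{-1}|p|\leq C_1\,\kappa^{\frac{d-7}{4}}(\log\kappa)^{1/2}\Big(\|\sigma^{-1}L_0^*p\|_{L^\infty(Q)}+\|\kappa^{\frac{d+11}{4}}\sigma^{-1}p\|_{L^2(Q_\omega)}\Big)\quad\text{in }Q .
\end{equation}
The constants $s_1$ and $C_1$ depend only on $\Omega$, $\omega$, $\omega_0$, $a_0$, $\|a\|_{W^{1,\infty}}$, $\beta$, $s_0$ and $C_0$.
\end{theorem}

\begin{proof}
Let $\N$ be the sum of the two norms in \eqref{pointwise}. Since $L_0^*p$ is locally bounded, $p$ is continuous in $Q$. We take $s_1\geq\max(s_0,2)$ and we will enlarge it twice. From $\kappa'=(2t-T)\kappa^2/s$ and $\kappa\geq4s/T^2$, we get
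\begin{equation}\label{kappa}
\kappa\geq4s_1,\qquad|\kappa'|\leq\kappa^2/s_1,\qquad|\kappa''|\leq3\kappa^3,\qquad\min(t,T-t)\geq s_1/\kappa(t).
\end{equation}

Fix $(x_0,t_0)\in Q$ and set $\kappa_0:=\kappa(t_0)$. By \eqref{kappa}, the interval $|t-t_0|\leq1/\kappa_0$ is contained in $(0,T)$, and $\kappa_0/2\leq\kappa\leq2\kappa_0$ there. Consider the cylinder
\[
Z:=\big(B(x_0,\kappa_0^{-1})\cap\Omega\big)\times(t_0,t_0+\kappa_0^{-2}).
\]
In $Z$, the quotient $\sigma/\sigma(x_0,t_0)$ lies between two positive constants. We apply the De~Giorgi--Moser bound for subsolutions \cite[Chapter~VI]{Lieberman} to the positive and negative parts of $p$, extended by zero across $\Sigma$. This gives
\[
(\sigma^{-1}|p|)(x_0,t_0)\leq C\kappa_0^{\frac{d+2}{2}}\|\sigma^{-1}p\|_{L^2(Z)}+C\kappa_0^{-2}\N .
\]
Hence it suffices to prove that
\begin{equation}\label{goal}
\kappa_0^{\frac{d+2}{2}}\|\sigma^{-1}p\|_{L^2(Z)}\leq C\kappa_0^{\frac{d-7}{4}}(\log\kappa_0)^{1/2}\N .
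\end{equation}
If $x_0\in\omega_0$ and $s_1$ is large, then $Z\subset Q_\omega$ and \eqref{goal} follows from the definition of $\N$. From now on, $x_0\notin\omega_0$.

\medskip\noindent{\it Step 1: Localization of \eqref{FI}.}
Put $S(t):=\int_{t_0}^t\kappa^{3/2}$. By \eqref{kappa}, one has $|\kappa^{1/2}-\kappa_0^{1/2}|\leq|S|$, and therefore
\begin{equation}\label{slow}
(1+|S|)^{-2}\leq\kappa/\kappa_0\leq(1+|S|)^2\quad\text{in }(0,T).
\end{equation}
For $\theta\in(0,1)$, let
\[
\chi(x,t):=\exp\Big(-\theta\big(1+\kappa(t)|x-x_0|^2\big)^{1/2}-\theta\big(1+S(t)^2\big)^{1/2}\Big).
\]
Using \eqref{kappa} and the boundedness of $\Omega$, we find
\[
|\nabla\chi|\leq\theta\kappa^{1/2}\chi,\qquad|\Delta\chi|+|\pt\chi|\leq C\theta\kappa^{3/2}\chi,
\]
with $C$ independent of $\theta$. These functions are bounded, by \eqref{slow}. Thus $z:=\chi p$ belongs to $W$, and
\[
|L_0^*z|\leq\chi|L_0^*p|+C\theta\big(\kappa^{1/2}|\nabla z|+\kappa^{3/2}|z|\big).
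\]
We apply \eqref{FI} to $z$ and fix $\theta$ so small that the last two terms are absorbed by its left-hand side.

To estimate what remains on the right, note that \eqref{slow} gives $\chi\kappa^{-(d+3)/4}\leq C\kappa_0^{-(d+3)/4}$ and
\[
\iint_Q\chi^2\leq C\int_0^T\kappa^{-d/2}e^{-2\theta|S|}\,dt\leq C\kappa_0^{-\frac{d+3}{2}}\int_\R(1+|S|)^{d+3}e^{-2\theta|S|}\,dS\leq C\kappa_0^{-\frac{d+3}{2}} .
\]
Consequently, $w:=\sigma^{-1}z$ satisfies
\begin{equation}\label{local}
\|\kappa^{1/2}\nabla w\|_Q+\|\kappa^{3/2}w\|_Q+\|\sigma^{-1}L_0^*(\sigma w)\|_Q\leq C\N_0,\qquad\text{where }\N_0:=\kappa_0^{-\frac{d+3}{4}}\N .
\end{equation}

\medskip\noindent{\it Step 2: The Laplacian and the normal derivative of $w$.}
Let us set
\[
H:=2a\kappa\nabla\beta,\quad E:=a\kappa^2|\nabla\beta|^2+\kappa'\beta,\quad P_1w:=\Div(a\nabla w)+Ew,\quad P_2w:=\pt w+H\cdot\nabla w .
\]
Then $-\sigma^{-1}L_0^*(\sigma w)=P_1w+P_2w+\kappa\Div(a\nabla\beta)\,w$, whence $\|P_1w+P_2w\|_Q\leq C\N_0$. Also, \eqref{kappa} yields
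\begin{equation}\label{coeff}
|H|+|\nabla H|\leq C\kappa,\qquad|\pt H|+|E|+|\nabla E|\leq C\kappa^2,\qquad|\pt E|\leq C\kappa^3 .
\end{equation}
The function $w$ vanishes on $\Sigma$ and decays exponentially at $t=0$ and $t=T$. Integration by parts gives
\begin{align*}
2(P_1w,P_2w)_Q={}&\iint_\Sigma a\,(H\cdot\nu)|\pnu w|^2+\iint_Q\big(\pt a+\Div(aH)\big)|\nabla w|^2\\
&-2\iint_Qa\,(\nabla H\,\nabla w)\cdot\nabla w-\iint_Q\big(\pt E+\Div(EH)\big)|w|^2 .
\end{align*}
By \eqref{local} and \eqref{coeff}, the three integrals over $Q$ are bounded in absolute value by $C\N_0^2$. Moreover, $H\cdot\nu\geq c\kappa$ on $\Sigma$. Expanding $\|P_1w+P_2w\|_Q^2$, we thus bound both $\|P_1w\|_Q^2$ and the boundary integral by $C\N_0^2$. With \eqref{local} and \eqref{coeff}, this gives
\begin{equation}\label{boundary}
\|\kappa^{-1/2}\Delta w\|_Q+\|\kappa^{1/2}\pnu w\|_{L^2(\Sigma)}\leq C\N_0 .
\end{equation}

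\medskip\noindent{\it Step 3: Freezing the coefficients.}
Fix a smooth function $\psi_1$, supported in $\{|x|\leq1,\ |t|\leq1\}$ and equal to $1$ in $\{|x|\leq1/2,\ |t|\leq1/2\}$. Put
\[
\psi(x,t):=\psi_1\big(\kappa_0^{1/2}(x-x_0),\,\kappa_0^{3/2}(t-t_0)\big).
\]
Let $a_*$, $H_*$ and $E_*$ be the values of $a$, $H$ and $E$ at $(x_0,t_0)$, and let
\[
P_*:=\pt+H_*\cdot\nabla+a_*\Delta+E_* .
\]
At the points of $Q$ in the support of $\psi$, we have
\[
|a-a_*|\leq C\kappa_0^{-1/2},\qquad|H-H_*|+|\nabla\psi|\leq C\kappa_0^{1/2},
\]
\[
|E-E_*|+|\pt\psi|+|H_*\cdot\nabla\psi|+|\Delta\psi|\leq C\kappa_0^{3/2}.
\]
Hence \eqref{local} and \eqref{boundary} imply that $\|P_*(\psi w)\|_Q\leq C\N_0$.

Let $u$ be the extension of $\psi w$ by zero to $\R^{d+1}$. The distribution $P_*u$ is the sum of $\one_QP_*(\psi w)$ and a surface measure on $\Sigma$ with density $-a_*\psi\,\pnu w$. We estimate the latter with \eqref{boundary} and the trace inequality $\|\varphi\|_{L^2(\partial\Omega)}\leq C\kappa_0^{1/2}(\|\varphi\|+\kappa_0^{-1}\|\nabla\varphi\|)$. It follows that
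\[
|\langle P_*u,\varphi\rangle|\leq C\N_0\big(\|\varphi\|_{L^2(\R^{d+1})}+\kappa_0^{-1}\|\nabla\varphi\|_{L^2(\R^{d+1})}\big)\quad\forall\varphi\in C_c^\infty(\R^{d+1}).
\]
The symbol of $P_*$ is $\pi_*(\xi,\tau):=i(\tau+H_*\cdot\xi)+E_*-a_*|\xi|^2$. From Plancherel's theorem and the bound for $\kappa^{3/2}w$ in \eqref{local}, we obtain
\begin{equation}\label{Fourier}
\int_{\R^{d+1}}\frac{|\pi_*(\xi,\tau)|^2+\kappa_0^3}{1+|\xi|^2/\kappa_0^2}\,|\widehat u(\xi,\tau)|^2\,d\xi\,d\tau\leq C\N_0^2 .
\end{equation}

\medskip\noindent{\it Step 4: Conclusion.}
Since $x_0\notin\omega_0$, we have $|\nabla\beta(x_0)|\geq c$. By \eqref{kappa}, if $s_1$ is large, then $E_*>0$ and $r_*:=(E_*/a_*)^{1/2}$ satisfies $c\kappa_0\leq r_*\leq C\kappa_0$. We write $u=u_1+u_2$, with $\widehat u_1:=\one_{\{|\xi|\leq2r_*\}}\widehat u$.

For $|\xi|>2r_*$ one has $|\pi_*|\geq c|\xi|^2$, so \eqref{Fourier} gives $\|u_2\|_{L^2}\leq C\kappa_0^{-2}\N_0$. For the low frequencies, we integrate first in $\tau$:
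\begin{align*}
\int_{|\xi|\leq2r_*}\int_\R\frac{d\tau\,d\xi}{|\pi_*|^2+\kappa_0^3}
&\leq C\int_{|\xi|\leq2r_*}\frac{d\xi}{\big||\xi|^2-r_*^2\big|+\kappa_0^{3/2}}\\
&\leq C\kappa_0^{d-2}\int_0^{2r_*}\frac{dr}{|r-r_*|+\kappa_0^{1/2}}\leq C\kappa_0^{d-2}\log\kappa_0 .
\end{align*}
By \eqref{Fourier} and the Cauchy--Schwarz inequality,
\[
\|u_1\|_{L^\infty}\leq C\|\widehat u_1\|_{L^1}\leq C\kappa_0^{\frac{d-2}{2}}(\log\kappa_0)^{1/2}\N_0 .
\]
In $Z$ we have $\psi=1$ and $\chi\geq c$, and the measure of $Z$ is at most $C\kappa_0^{-d-2}$. Therefore
\[
\kappa_0^{\frac{d+2}{2}}\|\sigma^{-1}p\|_{L^2(Z)}\leq C\|u_1\|_{L^\infty}+C\kappa_0^{\frac{d+2}{2}}\|u_2\|_{L^2}\leq C\kappa_0^{\frac{d-2}{2}}(\log\kappa_0)^{1/2}\N_0 .
\]
Since $\frac{d-2}{2}-\frac{d+3}{4}=\frac{d-7}{4}$, this is \eqref{goal}.
\end{proof}

\begin{remark}{\rm
The exponential localization in Step~1 is in the spirit of Agmon~\cite{Agmon}. The identity in Step~2 is the usual one from~\cite{FI}, and freezing coefficients at the scale $\kappa^{-1/2}$ is a classical device, see~\cite{Hormander}. Carleman inequalities outside $L^2$ have a long history; see \cite{KT} for parabolic equations. What matters here is that \eqref{pointwise} goes from $L^\infty$ to $L^\infty$, holds up to the boundary, and has a factor that tends to zero as $\kappa\to+\infty$ when $d\leq6$.
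}\Fin
\end{remark}

\subsection{The truncated weights}

Assume that $d\leq6$ and let $\eps\in(0,1)$. We enlarge $s_1$ once more, so that $\kappa^{(d+11)/4}\leq\sigma^{1/4}$ in $Q$. Then we choose $s$ such that
\begin{equation}\label{choice:s}
s\geq s_1(T+T^2)\qquad\text{and}\qquad C_1\,r^{\frac{d-7}{4}}(\log r)^{1/2}\leq\eps\quad\forall r\geq4s/T^2 .
\end{equation}
With $R_0:=\max_{\overline\Omega}\sigma(\cdot\,,T/2)$, we define
\begin{equation}\label{weights}
\rho:=\begin{cases}\min\big(\sigma,\,R_0e^{(T-t)/\eps}\big)&\text{if }t\leq T/2,\\ \sigma&\text{if }t>T/2,\end{cases}
\qquad\rho_0:=\rho^{3/4},\qquad\rho_R:=\min\big(\rho,\,Re^{(T-t)/\eps}\big).
\end{equation}
Here $1\leq R\leq+\infty$, so that $\rho_\infty=\rho$. These weights are continuous and $\geq1$ in $\overline\Omega\times[0,T)$. The functions $\rho$ and $\rho_0$ blow up exponentially as $t\to T^-$, while $\rho_R$ is bounded for finite $R$.

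A pointwise inequality that holds for several weights also holds for their minimum. This gives the next result.

\begin{proposition}\label{prop:truncated}
Let $d\leq6$, assume \eqref{choice:s} and let $1\leq R<+\infty$. Every $p\in W$ with $p(\cdot\,,T)=0$ and $L_0^*p\in L^\infty(Q)$ satisfies
\begin{equation}\label{truncated:Carleman}
\|\rho_R^{-1}p\|_{L^\infty(Q)}\leq\eps\Big(\|\rho_R^{-1}L_0^*p\|_{L^\infty(Q)}+\|\rho_0^{-1}p\|_{L^2(Q_\omega)}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\N$ be the sum in parentheses. We have $\rho_R\leq\sigma$ and $\kappa^{(d+11)/4}\sigma^{-1}\leq\rho_0^{-1}$. Hence Theorem~\ref{thm:Carleman} gives $|p|\leq\eps\N\sigma$ in $Q$.

The function $h:=\eps\N Re^{(T-t)/\eps}$ is nonnegative and satisfies $L_0^*h=\N Re^{(T-t)/\eps}\geq|L_0^*p|$. By the maximum principle, $|p|\leq h$ in $Q$.

Finally, the first bound shows that $|p(\cdot\,,T/2)|\leq\eps\N R_0$. The same comparison in $\Omega\times(0,T/2)$ then gives $|p|\leq\eps\N R_0e^{(T-t)/\eps}$ there. These three bounds prove \eqref{truncated:Carleman}.
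\end{proof}

\section{Solving the nonlinear extremal problems by duality}\label{Sec:Lagrange}

In this section and the next one, we assume that
\begin{equation}\label{hyp:f}
d\leq6,\qquad f\text{ is Lipschitz},\qquad f(0)=0,\qquad f''\text{ is a finite measure on }\R .
\end{equation}
Examples are $\lambda\arctan y$, $\lambda y^3/(1+y^2)$, $\lambda|y|$ and $\lambda\max(y,0)$, for any $\lambda\in\R$. We put $j_0(z):=(1+z^2)^{1/2}-1$ and fix a function $j$ such that
\begin{equation}\label{hyp:j}
j\text{ is Lipschitz},\qquad j(0)=0,\qquad j\geq j_0,\qquad j+f\text{ and }j-f\text{ are convex}.
\end{equation}
One can always take $j=j_0+j_1$, where $j_1\geq0$ is convex, $j_1(0)=0$ and $j_1''=|f''|$. The weights are given by \eqref{choice:s}--\eqref{weights}, with
\begin{equation}\label{choice:eps}
\eps:=\frac1{2\Lambda},\qquad\Lambda:=1+\|b\|_{L^\infty}+\Lip f+\Lip j .
\end{equation}
In particular, they do not depend on $y_0$.

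Let $\U$ be the Hilbert space of the controls $v$ with $\|v\|_\U:=\|\rho_0v\|_{L^2(Q_\omega)}<+\infty$, and let
\[
G(v):=\big(1+\|v\|_\U^2\big)^{1/2}-1 .
\]
The second derivative of $G$ at $v$ is bounded from below by $(1+\|v\|_\U^2)^{-3/2}$. Therefore
\begin{equation}\label{Bregman}
\mathcal D(v,w):=G(v)-G(w)-G'(w)(v-w)\geq\frac{\|v-w\|_\U^2}{2(1+r^2)^{3/2}}\quad\text{if }\|v\|_\U,\|w\|_\U\leq r .
\end{equation}

For $1\leq R\leq+\infty$, we consider the extremal problem
\begin{equation}\label{PR}
\begin{cases}
\text{Minimize }\displaystyle J_R(y,v):=\iint_Q\rho_R\,j(y)+G(v),\\
\text{Subject to }(y,v)\in L^2(Q)\times\U\text{ and }\eqref{state},
\end{cases}
\end{equation}
and we denote its infimum by $V_R$. The case $R=+\infty$ is the null controllability problem. Indeed, $t\mapsto\int_\Omega j(y(x,t))\,dx$ is continuous in $[0,T]$ and $\min_x\rho(x,t)$ is not integrable near $T$. Thus, any state with $J_\infty(y,v)<+\infty$ satisfies \eqref{null}.

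\subsection{The Lagrangian and a convex problem}

For $g\in L^2(Q)$, let $Mg$ be the solution to $Ly=g$ with zero initial and boundary data. The operator $M$ is compact in $L^2(Q)$. Its adjoint is given by $M^*q=p$, where $p\in W$ satisfies $L^*p=q$ and $p(\cdot\,,T)=0$. Let $\oy$ solve $L\oy=0$, with $\oy=0$ on $\Sigma$ and $\oy(\cdot\,,0)=y_0$. Then \eqref{state} reads $y+M(f(y)-v\one_\omega)=\oy$. As in~\cite{FMS}, we attach a multiplier $q\in L^2(Q)$ to this constraint:
\begin{equation}\label{Lagrangian}
\Lag_R(y,v,q):=J_R(y,v)+\big(q,\;y+M(f(y)-v\one_\omega)-\oy\big)_Q .
\end{equation}
In terms of $p=M^*q$, the variables $y$ and $v$ separate:
\begin{equation}\label{Lagrangian:p}
\Lag_R(y,v,q)=\iint_Q\big(\rho_R\,j(y)+p\,f(y)+qy\big)+G(v)-\iint_{Q_\omega}pv-(p(\cdot\,,0),y_0).
\end{equation}

Next, we introduce a variable $\zeta$ that stands for $f(y)$. For $u=(y,\zeta,v)$ in the Hilbert space $\mathcal X:=L^2(Q)\times L^2(Q)\times\U$, we put
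\[
F_R(u):=J_R(y,v)+\iint_Q\rho_R\,|\zeta-f(y)|,\qquad\A u:=y+M(\zeta-v\one_\omega).
\]
The functional $F_R$ is convex, because of the following identity, which is familiar from the theory of differences of convex functions~\cite{Hartman}:
\[
j(z)+|\zeta-f(z)|=\max\big\{(j-f)(z)+\zeta,\ (j+f)(z)-\zeta\big\}.
\]
Since $\A$ is linear, the problem
\begin{equation}\label{CR}
\begin{cases}
\text{Minimize }F_R(u),\\
\text{Subject to }u\in\mathcal X,\ \ \A u=\oy
\end{cases}
\end{equation}
is convex. For later use, observe that
\begin{equation}\label{link}
F_R(u)+(q,\A u-\oy)_Q=\Lag_R(y,v,q)+\iint_Q\Big(\rho_R|\zeta-f(y)|+p\,\big(\zeta-f(y)\big)\Big).
\end{equation}

\begin{theorem}\label{thm:saddle}
Assume \eqref{hyp:f}--\eqref{choice:eps}. Let $y_0\in L^2(\Omega)$ and $1\leq R<+\infty$. Then:
\begin{itemize}
\item[(a)] Problem \eqref{PR} has a unique solution $(y_R,v_R)$, and $u_R:=(y_R,f(y_R),v_R)$ is the unique solution to the convex problem \eqref{CR}.

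\item[(b)] There exists $q_R\in L^2(Q)$ such that $p_R:=M^*q_R$ satisfies $|p_R|\leq\rho_R/2$ and
\begin{equation}\label{saddle}
\Lag_R(y,v,q_R)\geq V_R+\mathcal D(v,v_R)\quad\forall(y,v)\in L^2(Q)\times\U .
\end{equation}
In particular, $(y_R,v_R,q_R)$ is a saddle-point of $\Lag_R$.

\item[(c)] The following bounds hold:
\begin{equation}\label{bounds}
V_R\leq\frac12\int_\Omega\rho(x,0)|y_0(x)|\,dx,\qquad|v_R|\leq(1+V_R)\,\rho^{-1/2}\quad\text{a.e.\ in }Q_\omega .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
The controls in a minimizing sequence for \eqref{PR} are bounded in $\U$. By parabolic compactness, weak convergence of the controls implies strong convergence of the states in $L^2(Q)$. Hence \eqref{PR} has a solution $(y_R,v_R)$.

\medskip\noindent{\it Step 1: A multiplier for the convex problem.}
For $g\in L^2(Q)$, let $\Phi(g):=\inf\{F_R(u):\A u=g\}$. This function is convex and satisfies $0\leq\Phi(g)\leq F_R(g,0,0)\leq C\|g\|_Q$. It is therefore continuous and has a subgradient $-q_R$ at $\oy$; see \cite[Chapter~I]{ET}. This means that
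\begin{equation}\label{multiplier}
F_R(u)+(q_R,\A u-\oy)_Q\geq\Phi(\oy)\quad\forall u\in\mathcal X .
\end{equation}

\medskip\noindent{\it Step 2: The adjoint state is small.}
We use \eqref{Lagrangian:p} and \eqref{link} to evaluate \eqref{multiplier} at $(0,0,nv)$, at $(0,n\zeta,0)$ and at $(ny,f(ny),0)$. We divide by $n$ and let $n\to+\infty$. As $v$, $\zeta$ and $y$ are arbitrary, we obtain in turn
\[
\|\rho_0^{-1}p_R\|_{L^2(Q_\omega)}\leq1,\qquad|p_R|\leq\rho_R,\qquad|q_R|\leq(\Lip j+\Lip f)\,\rho_R .
\]
Since $L_0^*p_R=q_R-bp_R$, Proposition~\ref{prop:truncated} improves the second bound to $|p_R|\leq\eps\Lambda\rho_R=\rho_R/2$.

Taking $\zeta=f(y)$ in \eqref{multiplier}, we see that $\Lag_R(y,v,q_R)\geq\Phi(\oy)$ for all $(y,v)$. Then \eqref{link} yields
\begin{equation}\label{exact}
F_R(u)\geq\Phi(\oy)+\frac12\iint_Q\rho_R|\zeta-f(y)|\quad\text{whenever }\A u=\oy .
\end{equation}

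\medskip\noindent{\it Step 3: The two problems have the same value.}
Clearly $\Phi(\oy)\leq F_R(u_R)=V_R$. Let $u_n=(y_n,\zeta_n,v_n)$ be a minimizing sequence for \eqref{CR}. By \eqref{exact}, $r_n:=\zeta_n-f(y_n)$ tends to zero in $L^1(Q)$. Moreover,
\[
Ly_n+f(y_n)=v_n\one_\omega-r_n .
\]
Let $\tilde y_n$ be the solution to \eqref{state} with control $v_n$. The difference $\tilde y_n-y_n$ solves a linear parabolic equation with right-hand side $r_n$, zero data and a potential bounded by $\Lambda$. The standard $L^1$ estimate gives $\|\tilde y_n-y_n\|_{L^1(Q)}\leq C\|r_n\|_{L^1(Q)}$. As $j$ is Lipschitz and $\rho_R$ is bounded,
\[
V_R\leq J_R(\tilde y_n,v_n)\leq F_R(u_n)+C\|r_n\|_{L^1(Q)}\longrightarrow\Phi(\oy).
\]
Thus $\Phi(\oy)=V_R$.

\medskip\noindent{\it Step 4: End of the proof.}
We now know that $(y_R,v_R)$ minimizes $\Lag_R(\cdot\,,\cdot\,,q_R)$, with value $V_R$. By \eqref{Lagrangian:p}, it minimizes separately the terms in $y$ and the terms in $v$. In particular, $G'(v_R)w=\iint_{Q_\omega}p_Rw$ for all $w\in\U$, that is,
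\begin{equation}\label{control}
v_R=(1+G(v_R))\,\rho_0^{-2}p_R\quad\text{in }Q_\omega .
\end{equation}
This proves \eqref{saddle}. Since $\Lag_R(y_R,v_R,q)=V_R$ for every $q$, assertion (b) follows.

If $(y,v)$ is another solution to \eqref{PR}, then \eqref{saddle} and \eqref{Bregman} give $v=v_R$, and so $y=y_R$. By \eqref{exact}, every solution to \eqref{CR} satisfies $\zeta=f(y)$ and therefore solves \eqref{PR}. This proves (a).

Finally, \eqref{saddle} with $(y,v)=(0,0)$ gives $V_R\leq-(p_R(\cdot\,,0),y_0)$, which implies the first bound in \eqref{bounds}. The second one follows from \eqref{control}, since $G(v_R)\leq V_R$, $|p_R|\leq\rho$ and $\rho_0^2=\rho^{3/2}$.
\end{proof}

The same argument applies to any solution of the first-order conditions.

\begin{proposition}\label{prop:stationary}
Under the assumptions of Theorem~\ref{thm:saddle}, let $f$ and $j$ be of class $C^1$. Then $(y_R,v_R,p_R)$ is the only triplet $(y,v,p)\in L^2(Q)\times\U\times W$ that satisfies \eqref{state} and
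\begin{equation}\label{KKT}
L^*p+f'(y)p=-\rho_R\,j'(y)\ \text{ in }Q,\qquad p(\cdot\,,T)=0,\qquad v=(1+G(v))\,\rho_0^{-2}p\ \text{ in }Q_\omega .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{saddle}, $y_R(x,t)$ minimizes $z\mapsto\rho_Rj(z)+p_Rf(z)+q_Rz$ for almost every $(x,t)$. Together with \eqref{control}, this shows that $(y_R,v_R,p_R)$ satisfies \eqref{KKT}.

Let $(y,v,p)$ be any solution. By the maximum principle, $\vartheta:=\|\rho_R^{-1}p\|_{L^\infty(Q)}$ is finite. The last identity in \eqref{KKT} gives $\|\rho_0^{-1}p\|_{L^2(Q_\omega)}\leq1$. Hence Proposition~\ref{prop:truncated} yields
\[
\vartheta\leq\eps\big(\Lip j+(\|b\|_{L^\infty}+\Lip f)\,\vartheta+1\big)\leq\tfrac12\max(1,\vartheta),
\]
and so $\vartheta\leq1/2$. It follows that
\[
\rho_R\,j+p\,f=\tfrac12(\rho_R+p)(j+f)+\tfrac12(\rho_R-p)(j-f)
\]
is a convex function for almost every $(x,t)$. Thus $\Lag_R(\cdot\,,\cdot\,,L^*p)$ is convex and, by \eqref{KKT}, it is stationary at $(y,v)$. This pair minimizes it, and hence solves \eqref{PR}. Consequently $(y,v)=(y_R,v_R)$, and then $p=p_R$.
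\end{proof}

\subsection{Convergence of the truncated solutions}

\begin{theorem}\label{thm:limit}
Assume \eqref{hyp:f}--\eqref{choice:eps} and let $y_0\in L^2(\Omega)$. Then:
\begin{itemize}
\item[(a)] For $R=+\infty$, problem \eqref{PR} has a unique solution $(\widehat y,\widehat v)$, and $\widehat v$ is a null control. The triplet $(\widehat y,f(\widehat y),\widehat v)$ is the unique solution to the convex problem \eqref{CR}.

\item[(b)] There is no duality gap:
\[
V_\infty=\sup_{q\in L^2(Q)}\ \inf_{(y,v)\in L^2(Q)\times\U}\Lag_\infty(y,v,q).
\]

\item[(c)] As $R\to+\infty$, one has $V_R\to V_\infty$ and $v_R\to\widehat v$ strongly in $\U$. Moreover, there exists $C$, depending on $y_0$ but not on $R$, such that
\[
\|y_R(\cdot\,,T)\|\leq C\Big(\frac{\log R}{R}\Big)^{1/2}\quad\forall R\geq2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The values $V_R$ are nondecreasing in $R$ and, by \eqref{bounds}, they have a finite limit $V\leq V_\infty$. The $v_R$ are bounded in $\U$. Along a sequence $R\to+\infty$, they converge weakly to some $\widehat v$, and the $y_R$ converge in $L^2(Q)$ to the associated state $\widehat y$. For every finite $R'$,
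\[
J_{R'}(\widehat y,\widehat v)\leq\liminf J_{R'}(y_R,v_R)\leq V .
\]
By monotone convergence, $J_\infty(\widehat y,\widehat v)\leq V$. Hence $V=V_\infty<+\infty$, the pair $(\widehat y,\widehat v)$ is optimal, and $\widehat v$ is a null control.

From \eqref{link} and Theorem~\ref{thm:saddle}(b), we have, for finite $R$,
\begin{equation}\label{growth}
F_R(u)+(q_R,\A u-\oy)_Q-V_R\geq\frac12\iint_Q\rho_R|\zeta-f(y)|+\mathcal D(v,v_R)\quad\forall u\in\mathcal X .
\end{equation}
Let $u$ satisfy $\A u=\oy$ and $F_\infty(u)\leq V_\infty$. Then the left-hand side of \eqref{growth} is at most $V_\infty-V_R$, which tends to zero. We deduce that $\zeta=f(y)$ and, by \eqref{Bregman}, that the whole family $v_R$ converges to $v$ in $\U$. Thus $u=(\widehat y,f(\widehat y),\widehat v)$. This proves (a) and the first part of (c).

Since $\Lag_\infty(\cdot\,,\cdot\,,q_R)\geq\Lag_R(\cdot\,,\cdot\,,q_R)\geq V_R$, the supremum in (b) is at least $V_\infty$. The reverse inequality follows by taking $(y,v)=(\widehat y,\widehat v)$.

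It remains to estimate $y_R(\cdot\,,T)$, and we may assume that $R$ is large. By \eqref{bounds} and parabolic smoothing, the $y_R$ are uniformly bounded in $\Omega\times(T/2,T)$. Hence $|y_R|^2\leq Cj(y_R)$ there. In an interval $I_R=(T-c/\log R,T)$, we have $\rho\geq\rho_R\geq R$ and so $|v_R|\leq CR^{-1/2}$. As $\iint_Q\rho_Rj(y_R)\leq V_\infty$, some $t\in I_R$ satisfies $\|y_R(\cdot\,,t)\|^2\leq C(\log R)/R$. The energy estimate in $(t,T)$ completes the proof.
\end{proof}

\begin{remark}{\rm
No previous nonlinear controllability result has been used. The null control is obtained by convex duality, as in the linear theory. Note also that the infimum in (b) depends on $y_0$ only through the last term of \eqref{Lagrangian:p}. Hence the optimal cost is a convex function of the initial state.
}\Fin
\end{remark}

\section{A globally convergent Augmented Lagrangian algorithm}\label{Sec:algorithm}

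Let $R<+\infty$ and $K>0$. The Augmented Lagrangian of \eqref{CR} is
\[
F_R(u)+(q,\A u-\oy)_Q+\frac K2\|\A u-\oy\|_Q^2 ,
\]
and it is convex in $u$ for every $q$. To avoid inner iterations, we linearize the last term and add a proximal term with parameter $\tau>0$. This variant of the methods in~\cite{FG} and its energy estimate are well known in convex optimization; see \cite{CP,ZBO}. We call it ALG~1.

\begin{algorithm}[h]
\caption{Uzawa's algorithm (ALG~1, linearized Augmented Lagrangian version).}
\begin{algorithmic}[1]
\State Choose $u^0=(y^0,\zeta^0,v^0)\in\mathcal X$ and $q^0\in L^2(Q)$. Set $m^0\leftarrow\A u^0-\oy$.
\For{$k=0,1,2,\dots$}
\State Set $\tilde q\leftarrow q^k+Km^k$ and $\tilde p\leftarrow M^*\tilde q$. \Comment{One backward solve}
\State At each point of $Q$, let $(y^{k+1},\zeta^{k+1})$ minimize over $(z,\zeta)\in\R^2$ the function
\[
\rho_R\big(j(z)+|\zeta-f(z)|\big)+\tilde qz+\tilde p\,\zeta+\frac1{2\tau}\big(|z-y^k|^2+|\zeta-\zeta^k|^2\big).
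\]
\State Set $w\leftarrow v^k+\tau\rho_0^{-2}\tilde p|_{Q_\omega}$ and $v^{k+1}\leftarrow\alpha w$, where $\alpha\in(0,1)$ is the root of
\[
\alpha+\tau\alpha\big(1+\alpha^2\|w\|_\U^2\big)^{-1/2}=1 .
\]
\State Set $m^{k+1}\leftarrow\A u^{k+1}-\oy$ and $q^{k+1}\leftarrow q^k+Km^{k+1}$. \Comment{One forward solve}
\EndFor
\end{algorithmic}
\end{algorithm}

The nonlinearity appears only in line~4, in a strongly convex problem with two real unknowns.

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:saddle}, let $\tau K(1+2\|M\|^2)<1$, where $\|M\|$ is the operator norm in $L^2(Q)$. For any initial guess, the iterates of ALG~1 satisfy
\begin{equation}\label{sum}
\sum_{k\geq1}\Big(\|v^k-v_R\|_\U^2+\|m^k\|_Q^2+\iint_Q\rho_R|\zeta^k-f(y^k)|\Big)<+\infty .
\end{equation}
Moreover, $(y^k,v^k)$ converges strongly in $L^2(Q)\times\U$ to the global minimizer $(y_R,v_R)$ of \eqref{PR}.
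\end{theorem}

\begin{proof}
Since $\rho_0\geq1$, we have $\|\A\|^2\leq1+2\|M\|^2$. Hence $\mathcal B:=\tau^{-1}I-K\A^*\A$ is coercive in $\mathcal X$. Lines~4 and~5 say that $u^{k+1}$ minimizes $F_R(u)+(\tilde q,\A u)_Q+\frac1{2\tau}\|u-u^k\|_{\mathcal X}^2$. As $\tilde q=q^{k+1}-K\A(u^{k+1}-u^k)$, this means that
\[
-\A^*q^{k+1}-\mathcal B(u^{k+1}-u^k)\in\partial F_R(u^{k+1}).
\]
Let $\Gamma_k$ be the left-hand side of \eqref{growth} at $u=u^k$. We write the subgradient inequality at $u_R$ and use that $\A(u^{k+1}-u_R)=m^{k+1}=(q^{k+1}-q^k)/K$. This gives
\[
\Gamma_{k+1}+\frac1K(q^{k+1}-q^k,q^{k+1}-q_R)_Q+\big(\mathcal B(u^{k+1}-u^k),u^{k+1}-u_R\big)_{\mathcal X}\leq0 .
\]
With $e_k:=\frac12(\mathcal B(u^k-u_R),u^k-u_R)_{\mathcal X}+\frac1{2K}\|q^k-q_R\|_Q^2$, we deduce that
\[
\Gamma_{k+1}+\frac K2\|m^{k+1}\|_Q^2+e_{k+1}\leq e_k .
\]
Since $\Gamma_k\geq0$, the $u^k$ are bounded and $\sum_{k\geq1}(\Gamma_k+\frac K2\|m^k\|_Q^2)\leq e_0$. Now \eqref{sum} follows from \eqref{growth} and \eqref{Bregman}. In particular, $v^k\to v_R$.

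The functions $\zeta^k-f(y^k)$ are bounded in $L^2(Q)$ and tend to zero in $L^1(Q)$. They therefore tend weakly to zero in $L^2(Q)$. As $M$ is compact, $\delta^k:=m^k-M(\zeta^k-f(y^k))$ tends strongly to zero. Finally, $z^k:=y^k-\delta^k$ solves $Lz^k+f(z^k+\delta^k)=v^k\one_\omega$, with the initial and boundary data of \eqref{state}. The energy estimate gives $z^k\to y_R$ in $L^2(Q)$, whence $y^k\to y_R$.
\end{proof}

\section{Weakly superlinear equations}\label{Sec:superlinear}

More nonlinearities can be handled if the weights are allowed to depend on the size of $y_0$. Assume that $a\equiv1$, $d\leq6$, $f\in C^2(\R)$, $f(0)=0$ and
\begin{equation}\label{hyp:log}
\int_{-N}^N|f''(z)|\,dz\leq C(\log N)^\mu\quad\forall N\geq2,\qquad\text{where }0<\mu<\frac{7-d}4 .
\end{equation}
This holds for $f(y)=\pm y\log^\mu(2+y^2)$. For $d=1$, we find the range $\mu<3/2$ of \cite{Barbu,FCZ}. For $d\leq2$, the range contains exponents $\mu>1$, for which uncontrolled solutions can blow up.

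We define $j$ by $j''=j_0''+|f''|$ and $j(0)=j'(0)=0$. In \eqref{PR} and \eqref{Lagrangian}, the variable $y$ now ranges over $L^\infty(Q)$.

\begin{theorem}\label{thm:superlinear}
Under these assumptions, for every $r_0>0$ there exists $T_0>0$, depending only on $\Omega$, $\omega$, $f$, $r_0$ and an upper bound for $\|b\|_{L^\infty}$, with the following property. If $T\leq T_0$, one can choose $s$ and $\eps$ in \eqref{weights} so that, whenever $\|y_0\|_{L^\infty}\leq r_0$:
\begin{itemize}
\item[(a)] For $1\leq R<+\infty$, problem \eqref{PR} has a unique solution $(y_R,v_R)$, and $\Lag_R$ has a saddle-point.

\item[(b)] For $R=+\infty$, problem \eqref{PR} has a unique solution $(\widehat y,\widehat v)$ and no duality gap. The function $\widehat v$ is a null control, and $v_R\to\widehat v$ strongly in $\U$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\mu'$ with $\mu<\mu'<(7-d)/4$, and note that $\mu'<3/2$. We set
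\[
s:=1/4,\qquad\ell:=4s/T^2=T^{-2},\qquad N:=\exp\big(\ell^{\mu'/\mu}\big).
\]
Let $f_N$ and $j_N$ be the $C^1$ functions that coincide with $f$ and $j$ in $[-N,N]$ and satisfy $f_N''=0$ and $j_N''=j_0''$ outside this interval. They fulfill \eqref{hyp:f} and \eqref{hyp:j}. Integrating twice, we also get
\begin{equation}\label{domination}
|f-f_N|\leq j-j_N\quad\text{in }\R .
\end{equation}

Let $\Lambda$ and $\eps$ be given by \eqref{choice:eps} for $(f_N,j_N)$. By \eqref{hyp:log}, $\Lambda\leq C\ell^{\mu'}$. Here and below, the constants are independent of $T$; this is also true of $s_1$ and $C_1$, because $a\equiv1$. Since $\mu'<(7-d)/4$, condition \eqref{choice:s} holds for small $T$. Thus Theorems~\ref{thm:saddle} and~\ref{thm:limit} apply to $(f_N,j_N)$. Let $(y_R,v_R,q_R)$, $(\widehat y,\widehat v)$ and $V_R$ be the objects they provide.

We have $\Lambda T\leq C\ell^{\mu'-1/2}\leq C\ell$, and so $\rho(\cdot\,,0)=R_0e^{2\Lambda T}\leq e^{C\ell}$. By \eqref{bounds}, $\|v_R\|_{L^\infty}\leq e^{C\ell}(1+r_0)$. The maximum principle now gives
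\[
\|y_R\|_{L^\infty(Q)}\leq e^{\Lambda T}\big(r_0+T\|v_R\|_{L^\infty}\big)\leq e^{C\ell}(1+r_0)\leq N
\]
for small $T$, since $\mu'>\mu$. The same bound holds for $\widehat y$. Hence $(y_R,v_R)$ and $(\widehat y,\widehat v)$ are admissible for the problems with $(f,j)$, and their costs are still $V_R$ and $V_\infty$.

By \eqref{Lagrangian:p}, \eqref{domination} and the bound $|p_R|\leq\rho_R$, the value of $\Lag_R(y,v,q_R)$ does not decrease when $(f_N,j_N)$ is replaced by $(f,j)$. Therefore, for the original functions,
\[
\Lag_\infty(y,v,q_R)\geq\Lag_R(y,v,q_R)\geq V_R+\mathcal D(v,v_R)\quad\forall(y,v)\in L^\infty(Q)\times\U .
\]
The second inequality gives (a). Since $V_R\to V_\infty$ and $v_R\to\widehat v$, letting $R\to+\infty$ gives (b).
\end{proof}

\begin{remark}{\rm
The proof shows that $(y_R,v_R)$ can be computed by applying ALG~1 to $(f_N,j_N)$. If $T>T_0$, a null control is obtained by working in $(0,T_0)$ and extending by zero. The idea of acting in a short time to prevent blow-up is taken from~\cite{FCZ}.
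}\Fin
\end{remark}

\section{Necessary conditions for the absence of a duality gap}\label{Sec:converse}

In this section $d$ is arbitrary, and we assume that
\begin{equation}\label{hyp:converse}
\Omega\setminus\overline\omega\neq\emptyset,\qquad f\in C^2(\R),\qquad f(0)=0,\qquad f'\in L^\infty(\R).
\end{equation}
The symbols $\rho$, $\rho_0$ and $j$ now denote general functions. We say that
\[
J(y,v)=\iint_Q\rho\,j(y)+g\big(\|\rho_0v\|_{L^2(Q_\omega)}\big)
\]
is an {\it admissible cost} if the following conditions hold:
\begin{itemize}
\item $\rho$ and $\rho_0$ are continuous in $\overline\Omega\times[0,T)$ and bounded from below by a positive constant;
\item $j\in C^2(\R)$ is convex, and $0<j(z)\leq Cz^2$ for $z\neq0$;
\item $g:[0,+\infty)\to[0,+\infty)$ is convex, $g(0)=0$ and $g\not\equiv0$.
\end{itemize}
This class contains \eqref{quadratic}, for truncated and untruncated weights. Let $\Lag$ be defined from $J$ as in \eqref{Lagrangian}. We denote by $V(y_0)$ the infimum of $J$ subject to \eqref{state}, and we put
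\[
\underline V(y_0):=\sup_{q\in L^2(Q)}\ \inf_{(y,v)\in L^2(Q)\times\U}\Lag(y,v,q)\leq V(y_0).
\]

\begin{theorem}\label{thm:converse}
Assume \eqref{hyp:converse}. Let $J$ be an admissible cost such that $\underline V(y_0)=V(y_0)$ for all $y_0\in L^\infty(\Omega)$. Then:
\begin{itemize}
\item[(a)] There exists $C$ such that $|f''|\leq Cj''$ in $\R$.
\item[(b)] If $f''$ is positive at some point, then $j'$ is bounded in $(0,+\infty)$. If $f''$ is negative at some point, then $j'$ is bounded in $(-\infty,0)$.
\item[(c)] $f''\in L^1(\R)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Q':=\Omega\times(0,T/2)$. Functions in $L^2(Q')$ are extended by zero to $Q$.

\medskip\noindent{\it Step 1: Comparison pairs.}
Since $f$ is globally Lipschitz, any state $y_1\in L^2(\Omega)$ at time $T/2$ can be driven to zero at time $3T/4$ by a control with $L^2$ norm at most $C\|y_1\|$; see \cite{FI,IY}. Hence, for every $r\in L^2(Q')$ with $\|r\|_Q\leq1$, there is a pair $(y,v)$ that vanishes for $t>3T/4$ and satisfies
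\begin{equation}\label{comparison}
y+M(f(y)-v\one_\omega)-\oy=Mr,\qquad J(y+z,v)\leq C\quad\text{if }z\in L^2(Q'),\ \|z\|_Q\leq1 .
\end{equation}
Here and in Step~2, $C$ is uniform for $y_0$ in bounded subsets of $L^2(\Omega)$. In particular, $V(y_0)$ is finite. As $g$ grows at least linearly, the direct method provides a minimizer $(\widehat y,\widehat v)$. It follows that $V(y_0)>0$ if $y_0\neq0$.

\medskip\noindent{\it Step 2: A multiplier in $Q'$.}
Let $y_0\in L^\infty(\Omega)$. By assumption, there exist $q_n\in L^2(Q)$ with
\begin{equation}\label{almost}
\Lag(y,v,q_n)\geq V(y_0)-1/n\quad\forall(y,v)\in L^2(Q)\times\U .
\end{equation}
Put $p_n:=M^*q_n$. The pairs in \eqref{comparison} give $(p_n,r)_Q\geq-C$, so that $\|p_n\|_{L^2(Q')}\leq C$. Next, we take $r=0$ and insert $(y+z,v)$ in \eqref{almost}. We get
\[
(q_n,z)_Q+(p_n,f(y+z)-f(y))_Q\geq-C,
\]
and so $\|q_n\|_{L^2(Q')}\leq C$.

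Along a subsequence, $p_n$ and $q_n$ converge weakly in $L^2(Q')$ to functions $p$ and $q$ with $L^*p=q$. By parabolic regularity, the $p_n$ are bounded in $L^2(0,T/4;H^2(\Omega))\cap H^1(0,T/4;L^2(\Omega))$. Thus $p_n(\cdot\,,0)$ converges weakly to $p(\cdot\,,0)$. Taking $(y,v)=(0,0)$ in \eqref{almost}, we obtain
\begin{equation}\label{value}
V(y_0)\leq-(p(\cdot\,,0),y_0),\qquad\|p(\cdot\,,0)\|\leq C .
\end{equation}

We also insert $(\widehat y+z,\widehat v)$ in \eqref{almost}, for arbitrary $z\in L^2(Q')$, and pass to the limit:
\[
\iint_{Q'}\Big(\rho\big(j(\widehat y+z)-j(\widehat y)\big)+p\big(f(\widehat y+z)-f(\widehat y)\big)+qz\Big)\geq0 .
\]
Hence $\widehat y(x,t)$ minimizes $z\mapsto\rho j(z)+pf(z)+qz$ for almost every $(x,t)\in Q'$. The first and second-order conditions read
\begin{equation}\label{second:order}
L^*p+f'(\widehat y)p=-\rho\,j'(\widehat y),\qquad\rho\,j''(\widehat y)+p\,f''(\widehat y)\geq0\quad\text{a.e.\ in }Q'.
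\end{equation}

\medskip\noindent{\it Step 3: Choice of the initial state.}
Fix an open ball $D$ with $\overline D\subset\Omega\setminus\overline\omega$ and put $\rho^*:=\max_{\overline D}\rho(\cdot\,,0)$. Let $z_0,\lambda\in\R$ satisfy $\lambda f''(z_0)>0$. For an open dense subset $O$ of $D$, we apply Step~2 to
\[
y_0:=z_0\one_O+\lambda\one_{D\setminus O}.
\]
The control does not act in $D$. By local regularity~\cite[Chapter~VI]{Lieberman}, $\widehat y$ is bounded on compact subsets of $D\times[0,T)$, and it is continuous at the points of $O\times\{0\}$, with value $z_0$. The backward equation in \eqref{second:order} then shows that $p$ is continuous in $D\times[0,T/4)$. Letting $t\to0$ in the inequality in \eqref{second:order}, we find
\[
-p(x,0)f''(z_0)\leq\rho^*j''(z_0)
\]
for $x\in O$. By density, this holds for all $x\in D$. We multiply by $\lambda/f''(z_0)>0$ and use \eqref{value}:
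\[
V(y_0)\leq\rho^*|D|\,|\lambda|\,\frac{j''(z_0)}{|f''(z_0)|}+C\|y_0-\lambda\one_D\| .
\]

The measure of $O$ can be made arbitrarily small. Moreover, $\underline V$ is lower semicontinuous in $L^2(\Omega)$, as a supremum of continuous affine functions, and it coincides with $V$ on bounded data. We conclude that
\begin{equation}\label{necessary}
V(\lambda\one_D)\,|f''(z_0)|\leq\rho^*|D|\,|\lambda|\,j''(z_0)\quad\text{whenever }\lambda f''(z_0)>0 .
\end{equation}

\medskip\noindent{\it Step 4: Conclusion.}
Assertion (a) follows from \eqref{necessary} with $\lambda=\pm1$.

Suppose that $f''(z_0)>0$ for some $z_0$. Then \eqref{necessary} gives $V(\lambda\one_D)\leq C\lambda$ for $\lambda\geq1$. The corresponding optimal pairs $(y_\lambda,v_\lambda)$ thus satisfy $\|v_\lambda\|_{L^2(Q_\omega)}\leq C\lambda$. Consequently, the $y_\lambda/\lambda$ are bounded in $L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. Along a sequence $\lambda\to+\infty$, they converge weakly in this space and almost everywhere to a function $Y$ with $Y(\cdot\,,0)=\one_D$. The set $\{Y>0\}$ has positive measure. If $j'$ were unbounded in $(0,+\infty)$, then $j(y_\lambda)/\lambda$ would tend to $+\infty$ almost everywhere in this set. By Fatou's lemma, this contradicts $V(\lambda\one_D)\leq C\lambda$. The case $f''(z_0)<0$ is symmetric, and (b) is proved.

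If $f''$ does not change sign, then (c) holds because $f'$ is bounded. Otherwise, (b) shows that $j''\in L^1(\R)$, and (c) follows from (a).
\end{proof}

\begin{corollary}\label{cor:iff}
Assume \eqref{hyp:converse}.
\begin{itemize}
\item[(a)] If $f$ is not linear, every admissible cost of the quadratic form \eqref{quadratic} has a duality gap for some $y_0\in L^\infty(\Omega)$.

\item[(b)] Let $d\leq6$. Then $f''\in L^1(\R)$ if and only if there is an admissible cost that has no duality gap for any $y_0\in L^\infty(\Omega)$ and for which every solution to \eqref{state} of finite cost satisfies \eqref{null}.
\end{itemize}
\end{corollary}

\begin{proof}
Assertion (a) follows from Theorem~\ref{thm:converse}(b), with $j(z)=z^2/2$. In (b), the existence of such a cost implies $f''\in L^1(\R)$, by Theorem~\ref{thm:converse}(c). Conversely, if $f''\in L^1(\R)$, we apply Theorem~\ref{thm:limit} with $j''=j_0''+|f''|$ and $j(0)=j'(0)=0$. The resulting cost $J_\infty$ is admissible.
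\end{proof}

\section{Summary and open questions}\label{Sec:comments}

For $d\leq6$ and $f'$ of bounded variation, the program of~\cite{FMS} can be carried out for semilinear equations and arbitrary initial data. The truncated problems have saddle-points, an Augmented Lagrangian method computes their global minimizers, and these converge to the optimal null control. For this, the quadratic cost has been replaced by one of linear growth. Section~\ref{Sec:converse} shows that, under \eqref{hyp:converse} and among admissible costs, neither a change of cost nor the condition on $f'$ can be avoided.

Several questions remain open.

\begin{itemize}
\item The restriction $d\leq6$ comes only from the exponent in \eqref{pointwise}. We do not know whether this exponent is optimal, or whether other weights satisfy \eqref{truncated:Carleman} in higher dimensions.

\item The constants in Theorem~\ref{thm:alg} depend on $R$, and no linear rate has been proved. We have not analyzed a discretization or performed numerical experiments. When any null control will do, the methods in \cite{ELM,LMM} may well be faster.

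\item Theorem~\ref{thm:converse} concerns a single cost that works for all bounded data. It does not say how far \eqref{hyp:log} can be relaxed when the weights depend on $y_0$. The case $f(y)=\sin y$ is a natural test.

\item Nonlinearities that involve derivatives of the state are not covered. This includes state-dependent diffusion and the Burgers and Navier--Stokes equations, which are also mentioned in~\cite{FMS}. Our argument would then require pointwise estimates for derivatives of the adjoint state.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Agmon} S.~Agmon. {\it Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{ADH} A.~Ahmad Ali, K.~Deckelnick and M.~Hinze. Global minima for semilinear optimal control problems. {\it Comput. Optim. Appl.}, 65:261--288, 2016.

\bibitem{Barbu} V.~Barbu. Exact controllability of the superlinear heat equation. {\it Appl. Math. Optim.}, 42:73--89, 2000.

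\bibitem{Brenier} Y.~Brenier. The initial value problem for the Euler equations of incompressible fluids viewed as a concave maximization problem. {\it Comm. Math. Phys.}, 364:579--605, 2018.

\bibitem{CGL} C.~Carthel, R.~Glowinski and J.-L.~Lions. On exact and approximate boundary controllabilities for the heat equation: a numerical approach. {\it J. Optim. Theory Appl.}, 82:429--484, 1994.

\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. {\it J. Math. Imaging Vision}, 40:120--145, 2011.

\bibitem{ET} I.~Ekeland and R.~Temam. {\it Convex Analysis and Variational Problems}. SIAM, 1999.

\bibitem{ELM} S.~Ervedoza, J.~Lemoine and A.~M\"unch. Exact controllability of semilinear heat equations through a constructive approach. {\it Evol. Equ. Control Theory}, 12:567--599, 2023.

\bibitem{FCG} E.~Fern\'andez-Cara and S.~Guerrero. Global Carleman inequalities for parabolic systems and applications to controllability. {\it SIAM J. Control Optim.}, 45:1395--1446, 2006.

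\bibitem{FCLTM} E.~Fern\'andez-Cara, J.~L\'{\i}maco, Y.~Thamsten and D.~Menezes. Local null controllability of a quasi-linear system and related numerical experiments. arXiv:2608.19023.

\bibitem{FMS} E.~Fern\'andez-Cara, R.~Morales and D.~A.~Souza. Numerical null controllability of parabolic PDEs using Lagrangian methods. arXiv:2411.14031, 2024.

\bibitem{FCM12} E.~Fern\'andez-Cara and A.~M\"unch. Numerical null controllability of semi-linear 1-D heat equations: fixed point, least squares and Newton methods. {\it Math. Control Relat. Fields}, 2:217--246, 2012.

\bibitem{FCM13} E.~Fern\'andez-Cara and A.~M\"unch. Strong convergent approximations of null controls for the 1D heat equation. {\it SeMA J.}, 61:49--78, 2013.

\bibitem{FCM14} E.~Fern\'andez-Cara and A.~M\"unch. Numerical exact controllability of the 1D heat equation: duality and Carleman weights. {\it J. Optim. Theory Appl.}, 163:253--285, 2014.

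\bibitem{FCZ} E.~Fern\'andez-Cara and E.~Zuazua. Null and approximate controllability for weakly blowing up semilinear heat equations. {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 17:583--616, 2000.

\bibitem{FG} M.~Fortin and R.~Glowinski. {\it Augmented Lagrangian Methods}. North-Holland, 1983.

\bibitem{FI} A.~V.~Fursikov and O.~Yu.~Imanuvilov. {\it Controllability of Evolution Equations}. Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Hartman} P.~Hartman. On functions representable as a difference of convex functions. {\it Pacific J. Math.}, 9:707--713, 1959.

\bibitem{Hormander} L.~H\"ormander. {\it Linear Partial Differential Operators}. Springer, 1963.

\bibitem{IY} O.~Yu.~Imanuvilov and M.~Yamamoto. Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations. {\it Publ. Res. Inst. Math. Sci.}, 39:227--274, 2003.

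\bibitem{Klibanov} M.~V.~Klibanov. Carleman weight functions for solving ill-posed Cauchy problems for quasilinear PDEs. {\it Inverse Problems}, 31:125007, 2015.

\bibitem{KT} H.~Koch and D.~Tataru. Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients. {\it Comm. Partial Differential Equations}, 34:305--366, 2009.

\bibitem{LMM} J.~Lemoine, I.~Mar\'{\i}n-Gayte and A.~M\"unch. Approximation of null controls for semilinear heat equations using a least-squares approach. {\it ESAIM Control Optim. Calc. Var.}, 27:Paper 63, 2021.

\bibitem{Lieberman} G.~M.~Lieberman. {\it Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{Pighin} D.~Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. {\it J. Eur. Math. Soc.}, 25:2127--2162, 2023.

\bibitem{Vorotnikov} D.~Vorotnikov. Hidden convexity and Dafermos' principle for some dispersive equations. Preprint, 2025.

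\bibitem{ZBO} X.~Zhang, M.~Burger and S.~Osher. A unified primal-dual algorithm framework based on Bregman iteration. {\it J. Sci. Comput.}, 46:20--46, 2011.

\bibitem{Beyond} Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$-barrier. Preprint, arXiv:2612.28706.

\bibitem{Critical} Null controllability of the semilinear heat equation at the critical logarithmic growth. Preprint, arXiv:2612.49259.

\end{thebibliography}

\end{document}
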